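# Stability Estimates for Hierarchical Basis Finite Differences on Sparse Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse grid finite difference method of Griebel and Schiekofer is defined through the hierarchical basis transform. It is known to be consistent, but a convergence proof has been missing. We prove stability and convergence in all dimensions $d>1$ for uniquely solvable elliptic Dirichlet problems on the unit cube with smooth variable coefficients and no mixed derivatives. On standard sparse grids of sufficiently large level $k$, the inverse of the difference operator has maximum norm $O(k^{d-1})$, and smooth solutions are approximated with uniform error $O(k^{d-1}4^{-k})$. Both orders are attained for the Laplacian. If there are no first order terms, a cubic hierarchical basis preconditioner of linear cost gives bounded condition numbers, uniformly for all monotone index sets that contain a fixed coarse full grid.

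## 1. Introduction

We study the finite difference method on sparse grids for the problem
$$
\mathcal Lu^*:=-\sum_{i=1}^d a_i\,\partial_i^2u^*+\sum_{i=1}^d b_i\,\partial_iu^*+b_0u^*=f\ \text{ in }\Omega=(0,1)^d,\qquad u^*|_{\partial\Omega}=0. \tag{1}
$$
Throughout, the coefficients belong to $C^\infty(\bar\Omega)$, the $a_i$ are positive on $\bar\Omega$, and $\mathcal L$ is injective on $H^2\cap H_0^1$. The last condition holds, e.g., if $b_0\ge0$.

The method is due to Griebel [7] and Schiekofer [14], see also [2]. To approximate a derivative in $x_i$, one transforms a grid function to the hierarchical basis (HB) in all other variables, applies the narrowest available three-point stencil on each grid line in direction $x_i$, and transforms back. The coefficients enter through their values at the grid points. For the generalized sparse grid space $S_\Lambda$ with monotone index set $\Lambda\subset\mathbb N^d$, this gives a system
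$$
L_\Lambda u_\Lambda=I_\Lambda f, \tag{2}
$$
where $I_\Lambda$ denotes interpolation. Whatever the coefficients, $L_\Lambda$ can be applied in $O(\dim S_\Lambda)$ operations.

Consistency of (2) was proved in [14] and by Koster [11], and algorithms are developed in [7, 10, 15]. Convergence was observed numerically. The absence of a proof is pointed out by Hartmann and Pflaum [9], and we know of none that has appeared since. The pointwise error bounds in [3, 13] concern the combination technique, which combines the *solutions* of full grid problems and inherits their stability. In (2) the *operators* are combined [11], and that argument does not apply.

The estimates of Oswald [12], which sharpen those in [8], show where the difficulty lies. For the standard sparse grid space $S_k$, the HB splitting has condition number of exact order $k^{d-1}2^{k(d-1)/d}$ in $H_0^1$. Thus the transform on which (2) is built is exponentially unstable in the natural norm of (1). We therefore analyze $L_\Lambda$ in norms of mixed smoothness, in which the HB is stable, and return to isotropic norms only at the end.

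Section 2 contains definitions and auxiliary facts. The central estimate, for constant coefficients, is obtained in Section 3 by induction on the dimension. Variable coefficients and lower order terms are treated in Sections 4 and 5. The results on stability, convergence and HB preconditioning are collected in Theorem 1 in the last section.

## 2. Notation and auxiliary facts

### 2.1. Faber–Schauder functions and difference operators

Functions on $\Omega$ are extended to be odd and 2-periodic in each variable. Let $T_\ell=2^{-\ell}\mathbb Z\cap(0,1)$, and let $V_\ell$ be the space of linear splines with knots $T_\ell$ and zero boundary values. By $I_\ell v\in V_\ell$ we denote the interpolant at $T_\ell$, so that $I_0=0$. Put $\Delta_\ell=I_\ell-I_{\ell-1}$ and $\Delta_\beta=\Delta_{\beta_1}\otimes\dots\otimes\Delta_{\beta_d}$. Then
$$
\Delta_\beta v=\sum_{\alpha\in J_\beta}v_\alpha\phi_\alpha,\qquad \beta\in\mathbb N^d,
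$$
where, as in [12], the $\phi_\alpha$ with $\alpha\in J_\beta$ are the $2^{|\beta|_1-d}$ tensor-product Faber–Schauder functions of level $\beta$. The function $\phi_\alpha$ attains its maximum $1$ at the node $x_\alpha$. When $\alpha$ and $\beta$ occur together, it is understood that $\alpha\in J_\beta$. A superscript $j$, as in $I_\ell^j$, means that a univariate operator acts on $x_j$.

A finite nonempty set $\Lambda\subset\mathbb N^d$ is monotone if it contains, with each $\beta$, all componentwise smaller indices. The operator $I_\Lambda=\sum_{\beta\in\Lambda}\Delta_\beta$ interpolates on the grid $\Sigma_\Lambda=\{x_\alpha:\beta\in\Lambda\}$. We identify its range $S_\Lambda$ with the space of grid functions. For the standard set $\Lambda=\{|\beta|_1\le k+d-1\}$ we replace the subscript $\Lambda$ by $k$. As in the proof of [12, Theorem 1], the largest isotropic full grid inside $\Lambda$ plays a special role. Its level is
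$$
r=r_\Lambda:=\max\{\ell:\ (\ell,\dots,\ell)\in\Lambda\}.
$$
Every $\beta\in\Lambda$ has a component $\beta_j\le r$.

With $h=2^{-m}$, let
$$
A_mv(t)=\frac{2v(t)-v(t-h)-v(t+h)}{h^2},\qquad \delta_mv(t)=\frac{v(t+h)-v(t-h)}{2h}.
$$
Then $A_mV_m\subset V_m$. Moreover, $A_mv=-K_mv''$, where $K_m$ is convolution with the hat function of integral $1$ supported in $[-h,h]$.

Fix a direction $i$, and mark the remaining variables and indices by a prime. Let $m=m(\beta')$ be the largest $\beta_i$ with $(\beta_i,\beta')\in\Lambda$, and $m=0$ if there is none. Each $u\in S_\Lambda$ has the form $\sum_{\alpha'}u_{\alpha'}(x_i)\phi_{\alpha'}(x')$ with *line functions* $u_{\alpha'}\in V_m$. The sparse grid approximations of $-\partial_i^2$ and $\partial_i$ are
$$
D_iu=\sum_{\alpha'}(A_mu_{\alpha'})\,\phi_{\alpha'},\qquad D_i^0u=\sum_{\alpha'}(I_m\delta_mu_{\alpha'})\,\phi_{\alpha'}. \tag{3}
$$
For continuous $v$ with zero boundary values this means
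$$
I_\Lambda v=\sum_{\beta'}\Delta_{\beta'}I_mv,\qquad D_iI_\Lambda v=\sum_{\beta'}\Delta_{\beta'}I_mA_mv,\qquad D_i^0I_\Lambda v=\sum_{\beta'}\Delta_{\beta'}I_m\delta_mv, \tag{4}
$$
where $I_m,A_m,\delta_m$ act on $x_i$. The first formula does not need the boundary condition. The operator in (2) is
$$
L_\Lambda u=L^0u+I_\Lambda\Big(\sum_{i=1}^db_iD_i^0u+b_0u\Big),\qquad L^0u:=\sum_{i=1}^dI_\Lambda(a_iD_iu). \tag{5}
$$

### 2.2. Decomposition norms

Let $2\le p<\infty$ and $1/p+1/p'=1$. The constants $c,C>0$, and those implied by $\approx$, may depend on $d$, $p$ and the coefficients. They never depend on $\Lambda$, and other dependencies are indicated.

Let $P_n$ be smooth dyadic Littlewood–Paley operators. By $B^s$ we denote the univariate periodic Besov space with the translation invariant norm $(\sum_n2^{spn}\|P_nv\|_{L_p}^p)^{1/p}$.

Let $\tilde I_\ell v$ be the odd periodic cubic spline interpolant of $v$ at $T_\ell$, and put $\tilde\Delta_\ell=\tilde I_\ell-\tilde I_{\ell-1}$. The spline $\tilde\Delta_\ell v$ vanishes on $T_{\ell-1}$. Its values $\tilde v_\alpha$ at the nodes of level $\ell$ are the *cubic HB coefficients* of $v$, and $\|\tilde\Delta_\ell v\|_{L_p}^p\approx2^{-\ell}\sum_{\alpha\in J_\ell}|\tilde v_\alpha|^p$. For odd continuous $v$,
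$$
\begin{aligned}
\|v\|_{B^s}^p&\approx\sum_\ell2^{sp\ell}\|\Delta_\ell v\|_{L_p}^p,&& 1/p<s<1+1/p,\\
\|v\|_{B^s}^p&\approx\sum_\ell2^{sp\ell}\|\tilde\Delta_\ell v\|_{L_p}^p,&& 1/p<s<3+1/p.
\end{aligned} \tag{6}
$$
Such equivalences are standard, cf. [5, 16]. The second follows by Young's inequality for sequences from the usual spline estimates
$$
\begin{aligned}
\|\tilde\Delta_\ell P_nv\|_{L_p}&\le C\min(2^{4(n-\ell)},2^{(n-\ell)/p})\|P_nv\|_{L_p},\\
\|P_n\tilde\Delta_\ell v\|_{L_p}&\le C\min(1,2^{(3+1/p)(\ell-n)})\|\tilde\Delta_\ell v\|_{L_p}.
\end{aligned}
$$
For the first, replace $4$ and $3$ by $2$ and $1$.

If $v\in V_m$, then $A_mv$ is obtained from the linear spline $-(\tilde I_mv)''$ by the stencil $\frac16(1,4,1)$. This stencil and its inverse are absolutely convergent sums of translations. Hence
$$
\|A_mv\|_{B^1}\approx\|\tilde I_mv\|_{B^3},\qquad v\in V_m. \tag{7}
$$

In $d$ variables, $\tilde\Delta_\beta$ and $\tilde v_\alpha$ are defined by tensor products. For functions with zero boundary values, set
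$$
\|v\|_Y^p=\sum_{\beta\in\mathbb N^d}2^{(p-1)|\beta|_1}\sum_{\alpha\in J_\beta}|v_\alpha|^p,\qquad \|v\|_X=\sum_{i=1}^d\|\partial_i^2v\|_Y .
$$
Obviously, $I_\Lambda$ is a contraction in $Y$. For $u\in S_\Lambda$ we use the smooth extension $\tilde u=\sum_{\beta\in\Lambda}\tilde\Delta_\beta u$, which satisfies $I_\Lambda\tilde u=u$, and the cubic HB norms
$$
[u]_t^p=\sum_{\beta\in\Lambda}2^{tp|\beta|_\infty+(p-1)|\beta|_1}\sum_{\alpha\in J_\beta}|\tilde u_\alpha|^p,\qquad t=0,1,2.
$$

Since all sums are $\ell_p$ sums, univariate inequalities can be applied to one variable at a time. In particular,
$$
\|v\|_Y^p\approx\sum_n2^{p|n|_1}\|(P_{n_1}\otimes\dots\otimes P_{n_d})v\|_{L_p}^p .
$$
For $s=1$, the two sums in (6) remain equivalent when both are truncated at a level $m$; to see this, apply (6) to $I_mv$ and to $\tilde I_mv$. By monotonicity of $\Lambda$, we may thus exchange linear and cubic coefficients in any one variable. Using (7) in direction $i$, and this exchange in the other directions, we get
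$$
\|D_iu\|_Y^p\approx\sum_{\beta\in\Lambda}4^{p\beta_i}\,2^{(p-1)|\beta|_1}\sum_{\alpha\in J_\beta}|\tilde u_\alpha|^p . \tag{8}
$$
In the same way,
$$
[u]_0\approx\|u\|_Y\approx\|\tilde u\|_Y,\qquad [u]_2\approx\sum_i\|D_iu\|_Y\approx\|\tilde u\|_X,\qquad [I_\Lambda v]_2\le C\|v\|_X . \tag{9}
$$

For $p=2$, the classical orthogonality of the derivatives of the Faber–Schauder functions shows that $Y$ has the inner product
$$
\langle u,v\rangle=2^{-d}\int_\Omega\partial_1\cdots\partial_du\;\partial_1\cdots\partial_dv\,dx.
$$
For $v,w\in V_m$, summation by parts gives
$$
\int_0^1(A_mv)'w'\,dt=2^{-m}\sum_{t\in T_m}A_mv(t)\,A_mw(t).
$$
This expression is symmetric, and for $w=v$ it is $\approx\|(\tilde I_mv)''\|_{L_2}^2$. Arguing as for (8), now with $s=2$, we find
$$
\langle D_iu,v\rangle=\langle u,D_iv\rangle,\qquad \langle D_iu,u\rangle\ge0,\qquad \sum_i\langle D_iu,u\rangle\approx[u]_1^2 \tag{10}
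$$
for $u,v\in S_\Lambda$ and $p=2$.

### 2.3. Some estimates for $D_i$

First we bound the values of $D_ju$ on coarse hyperplanes. For integers $\ell,R\ge0$,
$$
\|I_\ell^jD_ju\|_Y\le C\big(2^{-R/4}[u]_2+4^{\ell+R}[u]_0\big). \tag{11}
$$
It suffices to consider one line function $v\in V_m$. If $\ell>m$, use $\|A_mv\|_{B^1}\le4^{m+1}\|v\|_{B^1}$. Otherwise $I_\ell A_mv=I_\ell A_mw$, where $w=\tilde I_mv$. With $n=\ell+R$, (6) and (7) give
$$
\begin{aligned}
\|I_\ell A_m\tilde I_nw\|_{B^1}&\le C\|\tilde I_nw\|_{B^3}\le C4^n\|v\|_{B^1},\\
\|I_\ell A_m(w-\tilde I_nw)\|_{B^1}&\le C2^{\ell/4}\|w-\tilde I_nw\|_{B^{11/4}}\le C2^{-R/4}\|A_mv\|_{B^1}.
\end{aligned}
$$
In the second line we used $\|I_\ell g\|_{B^1}\le C2^{\ell/4}\|g\|_{B^{3/4}}$. This proves (11).

Next, for $v\in X$ with $w=\partial_i^2v\in X$, we have
$$
\|D_iI_\Lambda v+I_\Lambda w\|_Y\le C\big(4^{-r}\|w\|_X+2^{-r}\|w\|_X^{1/2}\|w\|_Y^{1/2}\big). \tag{12}
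$$
Indeed, by (4) the function on the left is $\sum_{\beta'}\Delta_{\beta'}I_m(1-K_m)w$. If $|\beta'|_\infty\le r$, then $m\ge r$, and we use $\|(1-K_m)g\|_{B^1}\le C4^{-m}\|g''\|_{B^1}$. The sum of the other terms has norm at most $C\sum_j\|w-I_r^jw\|_Y$. To this we apply
$$
\|g-I_rg\|_{B^1}\le C2^{-r}\|g''\|_{L_p}\le C2^{-r}\|g''\|_{B^1}^{1/2}\|g\|_{B^1}^{1/2}
$$
and the Cauchy–Schwarz inequality.

Finally, with $\eta:=(\sum_{\beta\notin\Lambda}2^{-p'|\beta|_1})^{1/p'}$,
$$
\|v-I_\Lambda v\|_{L_p}\le C\eta\|v\|_Y,\qquad \|D_iI_\Lambda v+\partial_i^2v\|_{L_p}\le C\eta\|v\|_X. \tag{13}
$$
The first bound follows from $\|\Delta_\beta v\|_{L_p}\approx2^{-|\beta|_1}\|\Delta_\beta v\|_Y$ and Hölder's inequality. The function in the second is the sum of $\Delta_{\beta'}(1-I_mK_m)\partial_i^2v$ over all $\beta'\in\mathbb N^{d-1}$. Since $\|(1-I_mK_m)g\|_{L_p}\le C2^{-m}\|g\|_{B^1}$, each term has $L_p$ norm at most $C2^{-m-|\beta'|_1}\|\Delta_{\beta'}\partial_i^2v\|_Y$. As $(m+1,\beta')\notin\Lambda$, Hölder's inequality applies again.

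### 2.4. Multiplication by smooth functions

For $a\in C^\infty(\bar\Omega)$, let $E_a$ be the diagonal operator $v_\alpha\mapsto a(x_\alpha)v_\alpha$. Then
$$
\|av-E_av\|_Y\le C(a)\|v\|_-,\qquad \|v\|_-:=\sum_{j=1}^d\sum_{n\ge1}2^{-n}\|\Delta_n^jv\|_Y . \tag{14}
$$
In particular, multiplication by $a$ is bounded in $Y$.

To prove (14), let $d=1$ and $\gamma\in J_n$. Then $a\phi_\gamma=a(x_\gamma)\phi_\gamma+\sum_\alpha r_{\alpha\gamma}\phi_\alpha$, where only nodes $x_\alpha\in\operatorname{supp}\phi_\gamma$ of levels $\ell>n$ occur. Since $\phi_\gamma$ is linear on $\operatorname{supp}\phi_\alpha$, we have $|r_{\alpha\gamma}|\le C2^n4^{-\ell}\|a\|_{C^2}$. There are $2^{\ell-n}$ such nodes of level $\ell$, and the $\phi_\gamma$ of one level do not overlap. Therefore the block of the matrix $(|r_{\alpha\gamma}|)$ that maps level $n$ to level $\ell$ has $Y$ norm at most $C2^{-\ell}\|a\|_{C^2}$. Summation gives (14).

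If $a$ is a product of univariate functions, we expand the tensor product of these representations. Every term except $E_a$ contains an off-diagonal factor, which we apply first. This gives (14), again even for the matrix of absolute values. A general $a$ is a rapidly convergent sum of such products, by Fourier expansion of a smooth periodic extension.

## 3. Constant coefficients: $\lambda+L$

Call $(\Lambda,p)$ *admissible* if $p=2$ and $\Lambda$ is monotone, or if $2<p<\infty$ and $\Lambda$ is a standard set. In this section the $a_i$ are constants, $L=\sum_ia_iD_i$, and $\mathcal L=-\sum_ia_i\partial_i^2$. By (10), $\lambda+L$ is invertible for $\lambda\ge0$. We show that for admissible pairs
$$
N_\lambda(u):=[u]_2+\lambda[u]_0\le C\|(\lambda+L)u\|_Y,\qquad u\in S_\Lambda,\quad\lambda\ge0, \tag{15}
$$
where $C$ depends only on $d$, $p$, and positive upper and lower bounds for the $a_i$.

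For $d=1$ and $\lambda>0$, the operator $\lambda(\lambda+a_1A_m)^{-1}$ is a convex combination of translations. It is thus a contraction in $B^1$, which gives (15). The case $\lambda=0$ is contained in (9). Now let $d>1$, and assume (15) for all admissible pairs in dimension $d-1$.

**Step 1: slices.** Fix a direction $j$. For $\gamma\in J_n$, let $u_\gamma$ be the coefficient of $\phi_\gamma(x_j)$ in $u$. It belongs to the sparse grid space in $d-1$ variables with index set $\Lambda_n=\{\beta':(n,\beta')\in\Lambda\}$, which is again admissible unless it is empty. For $i\ne j$, (3) shows that $(D_iu)_\gamma$ is obtained by applying to $u_\gamma$ the operator $D_i$ of that space.

We apply the induction hypothesis to each $u_\gamma$ with $n\le\ell$, and sum the $p$-th powers with weights $2^{(p-1)n}$. This gives
$$
\sum_{i\ne j}\|I_\ell^jD_iu\|_Y+\lambda\|I_\ell^ju\|_Y\le C\big(\|(\lambda+L)u\|_Y+\|I_\ell^jD_ju\|_Y\big).
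$$
Let $Z_\ell u\in S_\Lambda$ be obtained from $u$ by keeping only the cubic HB coefficients with $\min_j\beta_j\le\ell$. Apply (8) and (9) on the monotone sets $\{\beta\in\Lambda:\beta_j\le\ell\}$, and use $4^{\beta_j}\le4^\ell$ there. We find that $N_\lambda(Z_\ell u)$ is bounded, up to a constant, by $4^\ell[u]_0$ plus the sum over $j$ of the above left-hand sides. By (11),
$$
N_\lambda(Z_\ell u)\le C\big(\|(\lambda+L)u\|_Y+2^{-R/4}[u]_2+4^{\ell+R}[u]_0\big). \tag{16}
$$
Since $Z_ru=u$, the choice $\ell=r$ with a fixed large $R$ yields
$$
N_\lambda(u)\le C\big(\|(\lambda+L)u\|_Y+4^r[u]_0\big). \tag{17}
$$
This proves (15) for $\lambda\ge C_04^r$, with a suitable $C_0$.

**Step 2: reduction to large shifts.** Suppose that for all sufficiently large integers $R$,
$$
\mu[u]_0+\mu^{1/2}[u]_1\le C2^{R/8}\|(\nu+L)u\|_Y,\qquad \nu\ge\mu:=4^{r-2R}, \tag{18}
$$
where $C$ is independent of $R$, and the threshold for $R$ is independent of $\Lambda$. We claim that (15) follows.

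Given $f\in S_\Lambda$ and $\lambda\ge0$, define
$$
u_1=(\lambda+\mu+L)^{-1}f,\qquad g=\mu\sum_{|\beta|_\infty\le r-R}\tilde\Delta_\beta u_1,\qquad v=(\lambda+\mathcal L)^{-1}g .
$$
By (9) and (18), we have $\|g\|_Y\le C2^{R/8}\|f\|_Y$ and $\|g\|_X\le C4^{r-R}\|g\|_Y$. Moreover,
$$
\|\mu u_1-I_\Lambda g\|_Y\le C\mu2^{R-r}[u_1]_1\le C2^{-7R/8}\|f\|_Y .
$$
The Marcinkiewicz multiplier theorem, applied to each Littlewood–Paley block, gives
$$
\|v\|_X+\lambda\|v\|_Y\le C\|g\|_Y,\qquad \|\partial_i^2v\|_X\le C\|g\|_X. \tag{19}
$$
Hence (12) implies $\|(\lambda+L)I_\Lambda v-I_\Lambda g\|_Y\le C2^{-R}\|g\|_Y$. Since $(\lambda+L)u_1=f-\mu u_1$, the function $u=u_1+I_\Lambda v$ satisfies
$$
\|(\lambda+L)u-f\|_Y\le C2^{-7R/8}\|f\|_Y .
$$
Fix $R$ so that this factor is at most $1/2$. From (17) with shift $\lambda+\mu$, together with (18) and (19), we get $N_\lambda(u)\le C(R)\|f\|_Y$. Repeating the construction with the residual and summing the geometric series proves (15).

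**Step 3: the case $p=2$.** By (10),
$$
\mu[u]_0^2+[u]_1^2\le C\langle(\nu+L)u,u\rangle\le C\|(\nu+L)u\|_Y[u]_0 .
$$
This gives (18), even without the factor $2^{R/8}$. Thus (15) holds for $p=2$ and all monotone $\Lambda$.

**Step 4: larger $p$.** Let $\Lambda$ be a standard set. We increase $p$ in small steps, an idea used for matrices with off-diagonal decay in [1]. Assume (15) for some exponent $p_0\ge2$, and let $p_0<p\le(1+\frac1{8K})p_0$, where $K=K(d)$ is determined below. We show that for large $R$ and $\nu\ge\mu$,
$$
N_\nu(u)\le C2^{R/8}\|(\nu+L)u\|_Y \tag{20}
$$
holds with exponent $p$. Since $[u]_1^2\le[u]_0[u]_2$, this implies (18), and hence (15). Finitely many such steps reach every $p<\infty$.

By Step 1 we may assume $\nu\le C_04^r$. Put $\ell=\max(r-4R,0)$. For both exponents, (11) and (16) give
$$
\begin{aligned}
\|I_\ell^jD_ju\|_Y&\le C2^{-R/4}N_\nu(u),\\
N_\nu(Z_\ell u)&\le C\big(\|(\nu+L)u\|_Y+2^{-R/4}N_\nu(u)\big).
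\end{aligned} \tag{21}
$$
Indeed, $4^{\ell+R}\le4^{-R}\nu$ if $\ell>0$, while the left-hand sides vanish if $\ell=0$.

Let $F\subset S_\Lambda$ be spanned by the $\phi_\alpha$ with $\min_j\beta_j>\ell$. Let $\Pi$ be the truncation of the Faber–Schauder expansion onto $F$, and put $Q=\Pi(\nu+L)|_F$. For $w\in F$ we have $D_iw-\Pi D_iw=I_\ell^iD_iw$. For large $R$ and both exponents, (21) therefore yields
$$
N_\nu(w)\approx\sum_i\|\Pi D_iw\|_Y+\nu\|w\|_Y,\qquad w\in F. \tag{22}
$$
For the same reason, (15) implies $N_\nu(w)\le C\|Qw\|_Y$ for the exponent $p_0$. Thus the operators $\Pi D_iQ^{-1}$ and $\nu Q^{-1}$ on $F$ have norm at most $C$ for this exponent.

The $Y$ norms are the $L_p$ norms of the sequence $2^{|\beta|_1}w_\alpha$ with respect to the fixed measure $2^{-|\beta|_1}$. To interpolate, we need a crude bound for the exponent $\infty$.

Since $|\beta|_1<d(r+1)$ on $\Lambda$, all levels $\beta_j$ and $m(\beta')$ occurring in $F$ lie between $r-4R$ and $r+4dR$. Hence the weights $2^{|\beta|_1}$ vary by a factor of at most $2^{O(R)}$, and each dyadic cube of side $2^{-\ell}$ contains at most $2^{O(R)}$ nodes of $F$. Here the $O$ constants depend only on $d$. By (3), the matrix of $\Pi D_i|_F$ couples only nodes in equal or adjacent cubes, and its entries are bounded by $4^r2^{O(R)}$.

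By (10), $Q$ is self-adjoint for $\langle\cdot,\cdot\rangle$, and its spectrum lies in $[\mu,M]$ with $M=C4^{r+4dR}$. As in [4], we approximate the inverse by polynomials:
$$
Q^{-1}=M^{-1}\sum_{n\ge0}(1-Q/M)^n .
$$
The $n$-th power has at most $2^{O(R)}(2n+1)^d$ nonzero entries in each row, and its spectral norm is at most $(1-\mu/M)^n$. Summing over $n$, we see that $\Pi D_iQ^{-1}$ and $\nu Q^{-1}$ have norm at most $C2^{KR}$ for the exponent $\infty$, with $K$ depending only on $d$.

By the Riesz–Thorin theorem, their norms for the exponent $p$ are at most $C2^{KR(1-p_0/p)}\le C2^{R/8}$. In view of (22), this proves (20) on $F$.

For arbitrary $u$, the function $w=u-Z_\ell u$ vanishes at all nodes with a coordinate in $T_\ell$, and so belongs to $F$. Also, $\|(\nu+L)w\|_Y\le\|(\nu+L)u\|_Y+CN_\nu(Z_\ell u)$. With (21) we obtain
$$
N_\nu(u)\le C2^{R/8}\big(\|(\nu+L)u\|_Y+2^{-R/4}N_\nu(u)\big).
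$$
For large $R$ the last term is absorbed. This proves (20), and completes the proof of (15).

## 4. Variable coefficients: $L^0$

We show that for variable $a_i$ and all admissible $(\Lambda,p)$,
$$
[u]_2\le C\,G(u),\qquad G(u):=\|L^0u\|_Y+\|u\|_Y . \tag{23}
$$
For $d=1$ this follows from $D_1u=I_\Lambda(L^0u/a_1)$ and (14). Assume (23) in dimension $d-1$.

We use the classical device of freezing the coefficients. Call a quantity *negligible* if, for every $\varepsilon>0$, it is bounded by $\varepsilon[u]_2+C(\varepsilon)G(u)$ uniformly in $\Lambda$ and $u$. The remainders $\|D_iu\|_-$ produced by (14) still contain second differences, so we first have to show that they are negligible.

Fix $j$ and $\gamma\in J_n$, and use the notation of Step 1. By Section 2.4, the coefficient of $\phi_\gamma(x_j)$ in $I_\Lambda(a_iD_iu)$ is
$$
I_{\Lambda_n}\Big(a_i|_{x_j=x_\gamma}\,(D_iu)_\gamma+\sum_{\gamma'}r^i_{\gamma\gamma'}\,(D_iu)_{\gamma'}\Big).
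$$
Here $\gamma'$ runs over the indices of level less than $n$. The $r^i_{\gamma\gamma'}$ are smooth functions of the other variables, independent of $\Lambda$. Apply the induction hypothesis to $u_\gamma$, with the coefficients $a_i|_{x_j=x_\gamma}$, $i\ne j$, and sum over the finitely many $\gamma\in J_n$. The result is
$$
\sum_{i\ne j}\|\Delta_n^jD_iu\|_Y\le C(n)\Big(G(u)+\|I_n^jD_ju\|_Y+\sum_{i\ne j}\|I_{n-1}^jD_iu\|_Y\Big).
$$
For fixed $n$, the term $\|I_n^jD_ju\|_Y$ is negligible by (11). By induction on $n$, so is $\|I_n^jD_iu\|_Y$ for every $i$. Since
$$
\|D_iu\|_-\le\sum_j\|I_n^jD_iu\|_Y+C2^{-n}[u]_2
$$
for every $n$, it follows that $\|D_iu\|_-$ is negligible.

Next let $\chi=\prod_j\chi_j(x_j)$ be fixed, with smooth, even, 2-periodic factors. We claim that
$$
\|D_iI_\Lambda(\chi u)-E_\chi D_iu\|_Y\quad\text{is negligible.} \tag{24}
$$
Put $w=I_\Lambda(\chi_iu)$. For a line function $v\in V_m$ and $\tilde v=\tilde I_mv$,
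$$
A_mI_m(\chi_iv)-I_m(\chi_iA_mv)=I_m\big(A_m(\chi_i\tilde v)-\chi_iA_m\tilde v\big).
$$
By the Leibniz rule for differences, the right-hand side involves only $\tilde v$ and its first difference quotients, multiplied by uniformly smooth periodic functions. Its $B^1$ norm is therefore at most
$$
C\|\tilde v\|_{B^2}\le C\|v\|_{B^1}^{1/2}\|A_mv\|_{B^1}^{1/2}\le C\|A_mv\|_{B^1},
$$
with constants depending on $\chi$. Together with (14), this shows that $\|D_iw-E_{\chi_i}D_iu\|_Y$ is negligible. It also shows that $\|A_mw_{\alpha'}\|_{B^1}\le C\|A_mu_{\alpha'}\|_{B^1}$ for every $\alpha'$.

With $\chi'=\prod_{j\ne i}\chi_j$, the line functions of $I_\Lambda(\chi u)=I_\Lambda(\chi'w)$ are
$$
\chi'(x_{\alpha'})w_{\alpha'}+\sum_{\gamma'}r_{\alpha'\gamma'}I_mw_{\gamma'},
$$
where $(r_{\alpha'\gamma'})$ is the off-diagonal part of the matrix of multiplication by $\chi'$. Only coarser indices $\gamma'$ occur, so $w_{\gamma'}\in V_{m'}$ with line level $m'\ge m$. By (6) and (7),
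$$
\|A_mI_mw_{\gamma'}\|_{B^1}\le C\|A_{m'}w_{\gamma'}\|_{B^1}.
$$
The bound for $(|r_{\alpha'\gamma'}|)$ from Section 2.4 now gives $\|D_iI_\Lambda(\chi'w)-E_{\chi'}D_iw\|_Y\le C\|D_iu\|_-$. This proves (24).

Finally, choose a finite partition of unity consisting of such functions $0\le\chi\le1$, so that every $a_i$ oscillates by at most $\delta$ on each set $\bar\Omega\cap\operatorname{supp}\chi$. Take a point $z$ in this set, and apply (15) to $I_\Lambda(\chi u)$ with $\lambda=0$ and coefficients $a_i(z)$. By (24), up to negligible terms,
$$
\begin{aligned}
\sum_i\|E_\chi D_iu\|_Y&\le C_1\Big\|\sum_ia_i(z)E_\chi D_iu\Big\|_Y\\
&\le C_1\Big\|\sum_iE_{a_i}D_iu\Big\|_Y+C_1\delta\sum_i\|E_\chi D_iu\|_Y .
\end{aligned}
$$
The constant $C_1$ does not depend on the partition, so we may take $C_1\delta\le1/2$. By (14), $\sum_iE_{a_i}D_iu$ differs from $L^0u$ by a term of negligible norm. Hence each $\|E_\chi D_iu\|_Y$ is negligible. The $E_\chi$ sum to the identity, so $[u]_2$ is negligible as well. This is (23).

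## 5. Lower order terms: $L_\Lambda$

For the continuous problem we only need the classical estimate
$$
\|v\|_{W_p^2}\le C\|\mathcal Lv\|_{L_p},\qquad v\in W_p^2\cap H_0^1 . \tag{25}
$$
After odd reflection of $v$, the leading coefficients are continuous and the others are bounded. The interior $W_p^2$ estimate [6, Theorem 9.11] then gives (25) with an additional term $C\|v\|_{L_p}$. This term is removed by compactness and the injectivity of $\mathcal L$.

The link to the discrete problem is
$$
\Big\|L^0u+\sum_ia_i\partial_i^2\tilde u\Big\|_{L_p}\le C\eta\,[u]_2 . \tag{26}
$$
It follows from (9), (13) and (14), since the function on the left is the sum of the terms $(I_\Lambda-1)(a_iD_iu)+a_i(D_iI_\Lambda\tilde u+\partial_i^2\tilde u)$.

### 5.1. Monotone index sets

Let $p=2$ and $b_1=\dots=b_d=0$. For every monotone $\Lambda$ we have $\eta\le C2^{-r}$. By (25), (26), and (13) applied to $b_0\tilde u$,
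$$
\|\tilde u\|_{L_2}\le C\big(\|L_\Lambda u\|_Y+2^{-r}[u]_2\big).
$$
On the other hand, (23) gives $[u]_2\le C(\|L_\Lambda u\|_Y+\|\tilde u\|_Y)$. Fourier expansion shows that $\|\tilde u\|_Y\le\varepsilon\|\tilde u\|_X+C(\varepsilon)\|\tilde u\|_{L_2}$. Combining the three inequalities, we find an $r_0$ such that
$$
c\,[u]_2\le\|L_\Lambda u\|_Y\le C[u]_2,\qquad u\in S_\Lambda,\quad r_\Lambda\ge r_0. \tag{27}
$$
The upper bound is immediate from (9) and (14).

### 5.2. Standard sparse grids

Now let the $b_i$ be arbitrary, let $\Lambda$ be the standard set of level $k$, and take $p=d+1$. Then $\eta\approx k^{(d-1)/p'}2^{-k}$. Put $U=\|\tilde u\|_{W_p^2}$. By Sobolev embedding, $\|\tilde u\|_{C^{1+1/p}}\le CU$.

First order terms need not vanish on the boundary, and we estimate them separately. Let
$$
g=\sum_{i=1}^db_i\partial_i\tilde u+b_0\tilde u,\qquad \varepsilon_k=k^{2d}2^{-k/(dp)}.
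$$
We claim that
$$
\|(L_k-L^0)u-g\|_{L_p}+2^{-k}\big(\|(L_k-L^0)u\|_Y+\|u\|_Y\big)\le C\varepsilon_kU. \tag{28}
$$

Given $\beta$, choose $j$ with $\beta_j=|\beta|_\infty$. Hölder continuity gives $|g_\alpha|\le C2^{-\beta_j/p}U$, unless $\operatorname{supp}\phi_\alpha$ touches a face $x_j\in\{0,1\}$. The exceptional coefficients are $O(U)$, and their supports have total measure $O(2^{-\beta_j})$. Thus
$$
\|\Delta_\beta g\|_{L_p}\le C2^{-|\beta|_\infty/p}U\le C2^{-|\beta|_1/(dp)}U .
$$
The full grid interpolants of $g$ converge to $g$ in $L_p$. Summation over $\beta$ therefore gives $\|g-I_kg\|_{L_p}+2^{-k}\|I_kg\|_Y\le C\varepsilon_kU$. The same argument, with $\tilde u$ in place of $g$, bounds $\|u\|_Y$.

It remains to consider
$$
(L_k-L^0)u-I_kg=\sum_iI_k(b_i\rho_i),\qquad \rho_i=\sum_{\beta'}\Delta_{\beta'}I_m(\delta_m-\partial_i)\tilde u .
$$
The function $(\delta_m-\partial_i)\tilde u$ is $O(2^{-m/p}U)$. It has $C^{1/p}$ norm $O(U)$, and vanishes on the faces $x_j\in\{0,1\}$ for $j\ne i$. So each term of $\rho_i$ is bounded by $C2^{-\max(m,|\beta'|_\infty)/p}U$, which is at most $C2^{-k/(dp)}U$ because $m+|\beta'|_1=k+d-1$. The nodal values of $I_k(b_i\rho_i)$, and hence its HB coefficients, are thus $O(k^{d-1}2^{-k/(dp)}U)$. Summation over the at most $k^d$ levels completes the proof of (28).

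From (25), (26) and (28), and from (23) and (28), respectively, we obtain
$$
U\le C\big(\|L_ku\|_{L_p}+\eta[u]_2+\varepsilon_kU\big),\qquad [u]_2\le C\big(\|L_ku\|_Y+2^k\varepsilon_kU\big).
$$
Since $2^k\eta\,\varepsilon_k\to0$, there is a $k_0$ such that
$$
U\le C\big(\|L_ku\|_{L_p}+\eta\|L_ku\|_Y\big),\qquad u\in S_k,\quad k\ge k_0. \tag{29}
$$
To return to $u=I_k\tilde u$, note that $|u_\alpha|\le C2^{-(1+1/p)|\beta|_\infty}U$, because $\tilde u$ vanishes on $\partial\Omega$. Consequently,
$$
\|u\|_{W_\infty^1}\le C\sum_{\beta\in\Lambda}2^{|\beta|_\infty}\max_{\alpha\in J_\beta}|u_\alpha|\le CU\sum_{\beta\in\mathbb N^d}2^{-|\beta|_\infty/p}\le CU. \tag{30}
$$

## 6. Summary

We have obtained stability estimates for (2) on standard sparse grids, and two-sided bounds for arbitrary monotone index sets. To state the latter as a preconditioning result, let $B_\Lambda$ be the matrix of the map
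$$
\big(2^{2|\beta|_\infty+|\beta|_1/2}\,\tilde u_\alpha\big)_\alpha\ \longmapsto\ \big(2^{|\beta|_1/2}\,(L_\Lambda u)_\alpha\big)_\alpha .
$$
Thus the unknowns are scaled cubic HB coefficients, and the equations are scaled Faber–Schauder coefficients of (2). By $\|L_k^{-1}\|_\infty$ we denote the operator norm with respect to the maximum norm of nodal values.

**Theorem 1.** *Let $d>1$. Assume that the operator $\mathcal L$ in (1) has coefficients in $C^\infty(\bar\Omega)$, that $a_i>0$ on $\bar\Omega$, and that $\mathcal L$ is injective on $H^2\cap H_0^1$. Then there are constants $k_0$, $r_0$ and $C$, depending only on $d$ and $\mathcal L$, with the following properties.*

*(a) For the standard sparse grids with $k\ge k_0$, the operator $L_k$ is invertible, and*
$$
\|u\|_{W_\infty^1}\le Ck^{d-1}\max_{x\in\Sigma_k}|L_ku(x)|,\qquad u\in S_k.
$$
*In particular, $\|L_k^{-1}\|_\infty\le Ck^{d-1}$. For the Laplacian, $\|L_k^{-1}\|_\infty\approx k^{d-1}$.*

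*(b) If the solution $u^*$ of (1) belongs to $C^{2d+2}(\bar\Omega)$ and $k\ge k_0$, then the solution $u_k$ of (2) satisfies*
$$
\begin{aligned}
\|u^*-u_k\|_{L_\infty}+\|I_ku^*-u_k\|_{W_\infty^1}&\le Ck^{d-1}4^{-k}\|u^*\|_{C^{2d+2}},\\
\|u^*-u_k\|_{W_\infty^1}&\le C2^{-k}\|u^*\|_{C^{2d+2}} .
\end{aligned}
$$
*For the Laplacian, the order of the $L_\infty$ error cannot be improved.*

*(c) If $b_1=\dots=b_d=0$, then for every finite monotone $\Lambda$ that contains $(r_0,\dots,r_0)$,*
$$
\kappa(B_\Lambda):=\|B_\Lambda\|_2\,\|B_\Lambda^{-1}\|_2\le C .
$$
*The matrices $B_\Lambda$ and $B_\Lambda^T$ can be applied in $O(\dim S_\Lambda)$ operations.*

We add two comments before the proof. By (b), the difference solution has the same order of accuracy as the sparse grid interpolant of $u^*$, although it uses only $O(k^{d-1}2^k)$ point values of the data. By (c), the conjugate gradient method for the normal equations reduces the error by a factor $\varepsilon\le1/2$ in $O(\dim S_\Lambda\cdot\log(1/\varepsilon))$ operations. This does not conflict with the exponential lower bounds in [12], which concern the Galerkin matrix and the $H_0^1$ norm.

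**Proof** of Theorem 1. In (a) and (b) we take $p=d+1$. For $g\in S_k$, the definitions of $Y$ and $\eta$ give
$$
\eta\|g\|_Y\le Ck^{d-1}\max_\alpha|g_\alpha|. \tag{31}
$$
Furthermore, $|g_\alpha|\le2^d\max_{\Sigma_k}|g|$. The first formula in (4) has $O(k^{d-1})$ nonzero terms, so $\|g\|_{L_\infty}\le Ck^{d-1}\max_{\Sigma_k}|g|$. The upper bound in (a) now follows from (29) and (30).

For the lower bound we use one of the lacunary HB sums from [12, Section 2.3], namely
$$
g=\sum_{|\beta|_1=k+d-1}\ \sum_{\alpha\in J_\beta}\phi_\alpha .
$$
On $\Sigma_k$ it takes only the values $0$ and $1$, whereas $\int_\Omega g\,dx\ge ck^{d-1}$. Let $u$ solve $\sum_iD_iu=g$. By what we have just shown, $U\le Ck^{d-1}$.

For $v\in V_m$ we have $\int_0^1A_mv\,dt=v'(0)-v'(1)$. By (3), it follows that $\int_\Omega g\,dx=-\int_{\partial\Omega}\partial_nu$. Splitting the sum in (30) at $|\beta|_\infty=\ell$, we get
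$$
ck^{d-1}\le\|u\|_{W_\infty^1}\le C(\ell)\max_{\Sigma_k}|u|+Ck^{d-1}\sum_{|\beta|_\infty>\ell}2^{-|\beta|_\infty/p}.
$$
A fixed large $\ell$ gives $\max_{\Sigma_k}|u|\ge ck^{d-1}$. This proves (a).

For (b), let $\|u^*\|_{C^{2d+2}}=1$. We need the consistency estimate of [11, 14] in a form adapted to (29). By (4),
$$
L_k(I_ku^*-u_k)=\sum_iI_k(a_i\tau_i+b_i\tau_i^0),
$$
where
$$
\tau_i=\sum_{\beta'}\Delta_{\beta'}I_m(A_m+\partial_i^2)u^*,\qquad \tau_i^0=\sum_{\beta'}\Delta_{\beta'}I_m(\delta_m-\partial_i)u^* .
$$
For $x_i\in T_m$, the truncation errors $(A_m+\partial_i^2)u^*$ and $(\delta_m-\partial_i)u^*$ have zero boundary values in $x'$. By Taylor's formula, their derivatives $\prod_{j\ne i}\partial_j^2$ are $O(4^{-m})$. Each term of $\tau\in\{\tau_i,\tau_i^0\}$ is therefore bounded by $C4^{-m-|\beta'|_1}\le C4^{-k}$, and so is each HB coefficient of $\tau$. With (31),
$$
\|\tau\|_{L_p}+\eta\|\tau\|_Y\le Ck^{d-1}4^{-k}.
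$$
By (13) and (14), the same bound holds for $I_k(a\tau)$ with smooth $a$. Now (29) and (30) give the estimate for $I_ku^*-u_k$.

The other two estimates follow from the usual interpolation bounds, cf. [2]:
$$
\begin{aligned}
\|u^*-I_ku^*\|_{L_\infty}&\le C\sum_{\beta\notin\Lambda}4^{-|\beta|_1}\le Ck^{d-1}4^{-k},\\
\|u^*-I_ku^*\|_{W_\infty^1}&\le C\sum_{\beta\notin\Lambda}2^{|\beta|_\infty}4^{-|\beta|_1}\le C2^{-k}.
\end{aligned}
$$
For the Laplacian and $u^*=\prod_jx_j(1-x_j)$, all $\tau_i$ vanish, so $u_k=I_ku^*$. The HB coefficients of this $u^*$ equal $4^{-|\beta|_1}$. Hence
$$
\int_\Omega(u^*-u_k)\,dx=2^{-d}\sum_{\beta\notin\Lambda}4^{-|\beta|_1}\approx k^{d-1}4^{-k},
$$
which shows the sharpness claimed in (b).

In (c), the Euclidean norms of the two vectors defining $B_\Lambda$ are $[u]_2$ and $\|L_\Lambda u\|_Y$ with $p=2$. The bound for $\kappa(B_\Lambda)$ is thus (27). The linear and cubic HB transforms are triangular with respect to the levels. On a monotone set they can therefore be carried out one direction at a time, along grid lines. On a line of level $m$, the cubic transform requires tridiagonal solves of sizes $2^\ell-1$, $\ell<m$, with total cost $O(2^m)$. All other factors of $B_\Lambda$ are diagonal or consist of three-point stencils. The same count applies to the transposes. $\Box$

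Several questions remain open. We have not treated mixed derivatives $\partial_i\partial_j$, $i\ne j$, or spatially adaptive grids, and (c) excludes first order terms. The maximum norm estimates are proved only for standard sparse grids, since Step 4 of Section 3 uses that the levels in $F$ range over an interval of length $O(R)$. Finally, we have not tracked the size of $k_0$ and $r_0$, or the dependence of the constants on $d$.
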